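# Beyond AMITE: An Explicit Expansion of Neural Network Nonlinearities That Is Near-Optimal in Error and Coefficient Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AMITE technique of Sanchirico, Jiao and Nataraj expands an activation function in monomials on $[-V,V]$, with formulas for the coefficients and the remainder. It carries no optimality guarantee. We construct an expansion that has both the formulas and a guarantee. We measure an $N$-term polynomial by its uniform error plus $\epsilon$ times its maximum modulus on $|v|\le V$, which controls its coefficients. For all $N\ge2$ and $0\le\epsilon\le1/(20N)$, one explicit linear formula is within a factor $C\log N$ of the best polynomial, for every continuous activation and every $V$. For tanh with $V\ge2$, we determine the optimum up to absolute constant factors. For every continuous, piecewise $C^1$ activation with a corner, we determine its exact leading term as $N$ and $1/\epsilon$ grow. For ReLU, at AMITE's degree and with no increase in size, the asymptotic error falls from at least $0.865V/N$ to the optimal value, about $0.303V/N$.

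**Index Terms.** Activation functions, polynomial approximation, monomial basis, equilibrium measure, Bernstein constant.

## I. Introduction

Replacing activation functions by polynomials is a common step in verifying a neural network or evaluating it on encrypted data. Three quantities govern the value of the replacement: its degree, its error, and the size of its coefficients. The third matters because a sum of monomials with large coefficients is sensitive to rounding.

Existing methods control these quantities in different ways. AMITE [1] cuts off a Fourier integral near frequency $N/(eV)$ and replaces the kernel by its Taylor polynomial. It has six useful properties: exact coefficients, exact errors, monomial form, an adjustable domain, tolerance of undefined derivatives, and a single method for many activations. Its cutoff is dictated by the Taylor remainder, and it is not compared with the best possible polynomial.

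Minimax polynomials have the least error, and Chebyshev interpolants come within a factor $O(\log N)$ of it. Neither takes coefficient size into account. Shen and Serkh [2] justify interpolation in the monomial basis while $(1+\sqrt2)^N$ stays below the reciprocal of the unit roundoff. In double precision this ends near degree 43, below the degrees 50 and 51 plotted in [1].

Regularized least squares does balance error against coefficient size [3], [4]. It does so through a numerical solve, without formulas for the remainder or the optimum. Potential theory describes related two-norm problems at the level of $N$th roots [5]. That leaves a factor $e^{o(N)}$ undetermined, which is too coarse to detect an error of order $1/N$.

Our expansion interpolates the activation at real nodes and vanishes at further nodes on two circular arcs. The complex nodes keep the coefficients small. For $N\ge2$ and $0\le\epsilon\le1/(20N)$, the contributions are as follows.

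- **Near-optimality for every continuous activation.** The expansion is within $C\log N$ of the optimum, with $C$ absolute (Theorem 1). No linear method has a smaller order of loss throughout this range of parameters.
- **The sharp frequency cutoff.** AMITE's cutoff is replaced by an explicit value $\sigma/V$, which is asymptotically the largest possible (Theorem 2).
- **Hyperbolic tangent up to absolute constants.** We give matching bounds, uniform in $N$, $\epsilon$ and $V\ge2$ (Theorem 3).
- **Exact constants for ReLU and other corners.** We find the leading term of the optimum for each continuous, piecewise $C^1$ activation with a corner (Theorem 4). The classical theorems of Bernstein [6] and Nikol'skii [7] correspond to $\epsilon=0$.

**Organization of the paper.** Section II fixes notation. Section III develops the expansion and proves the theorems. Section IV compares it with AMITE, and Section V applies it to single-input networks. Sections VI and VII contain related work and conclusions. Two technical lemmas are proved in the appendices.

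## II. Definitions and Problem Formulation

Let $I=[-1,1]$ and let $\mathbb D$ be the closed unit disc. Norms are supremum norms over the indicated set. For a real activation $\varphi$ on $[-V,V]$, put $f(x)=\varphi(Vx)$. Let $\mathcal P_N$ denote the real polynomials of degree less than $N$. **Throughout the paper,**

$$N\ge2,\qquad 0\le\epsilon\le\frac1{20N}.$$

The *total error* of $q\in\mathcal P_N$ and its optimal value are

$$\Delta(f,q)=\|f-q\|_I+\epsilon\|q\|_{\mathbb D},\qquad \mathcal E(f)=\min_{q\in\mathcal P_N}\Delta(f,q).$$

We call $\|q\|_{\mathbb D}$ the *size* of $q$. If $q(v/V)=\sum_m\alpha_mv^m$, the size lies between the $\ell^2$ and $\ell^1$ norms of $(\alpha_mV^m)$. Thus $\epsilon\|q\|_{\mathbb D}$ is, within a factor $\sqrt N$, the worst effect of relative perturbations $\epsilon$ in the coefficients. Taking $\epsilon=0$ gives ordinary minimax approximation.

The letters $c,C$ denote positive constants, absolute unless stated otherwise. We write $X\asymp Y$ for $cY\le X\le CY$.

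For $0<s\le1$ and $0\le y\le1$, define

$$h_s(y)=s\int_0^{\arctan y}\frac{d\theta}{\cos\psi},\qquad \psi=\tfrac12\arcsin(s\sin2\theta).$$

Since $0\le\psi\le\theta$,

$$\frac s2\le\frac{s}{1+y^2}\le h_s'(y)\le s.\tag{1}$$

Put $b(s)=h_s(1)$. Then $b(1)=\log(1+\sqrt2)$, and Appendix A shows that

$$b(s)=\frac\pi4\sum_{j\ge0}\frac{(1/4)_j(3/4)_j}{(j!)^2}\,\frac{s^{2j+1}}{2j+1}.\tag{2}$$

Define $s_*\in(0,1]$ and the *cutoff* $\sigma$ by

$$b(s_*)=\min\{N^{-1}\log(1/\epsilon),\,b(1)\},\qquad \sigma=Ns_*.$$

By (1), $\min\{N,\log\frac1\epsilon\}\le\sigma\le\min\{N,\frac4\pi\log\frac1\epsilon\}$. Hence $\sigma\to\infty$ exactly when $N\to\infty$ and $\epsilon\to0$.

Next set

$$W_s(z)=\frac{1-z^2+\sqrt{(1-z^2)^2+4s^2z^2}}2,\qquad T_s(z)=\int_0^z\frac{dt}{\sqrt{(1-t^2)W_s(t)}},$$

with the roots equal to 1 at the origin. Let $\Gamma_s=\{e^{it}:|\sin t|\ge s\}$, a pair of arcs centered at $\pm i$. Our nodes follow the measure

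$$d\mu_s=\frac s\pi T_s'(x)\,dx\ \text{ on }I,\qquad d\mu_s=\frac1{2\pi}\sqrt{1-\frac s{|\sin t|}}\,dt\ \text{ on }\Gamma_s.\tag{3}$$

Its potential is $U_s(z)=\int\log|1-z/\zeta|\,d\mu_s(\zeta)$.

Finally, for a real entire function $A$ of exponential type at most 1, let $\gamma(A)=\sup_{w\in\mathbb R}\big||w|-A(w)\big|$. The number $\beta=\inf_A\gamma(A)$ is Bernstein's constant, $0.280169\ldots$ [8], [9].

## III. Development of the Expansion

### A. General Expansion Technique

The following facts are proved in Appendix A.

**Lemma 1.** *For $0<s\le1$, $\mu_s$ is a probability measure and $U_s$ is continuous. Moreover:*

*(a) $U_s=0$ on $I$, $U_s=b(s)$ on $\Gamma_s$, and $U_s\le b(s)$ on $\mathbb D$.*

*(b) For $0\le y\le1$, $U_s(iy)=h_s(y)$, and $U_s(z)\ge h_s(y)$ whenever $|\operatorname{Im}z|\ge y$.*

*(c) For $|z|<1$, $U_s(z)=s|\operatorname{Im}T_s(z)|$. There $T_s(z)$ is holomorphic in $z$ and jointly continuous in $z$ and $s\in[0,1]$.*

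*(d) $|\nabla U_s|\le C$ at points off $\Gamma_s$ within distance $s/2$ of $\Gamma_s$.*

Let $\lambda(s)$ be the mass of one arc. **From now on, $s$ is the largest number in $(0,s_*]$ for which $N\lambda(s)$ is an integer.** Write $U=U_s$ and $\epsilon_s=e^{-Nb(s)}$.

**Lemma 2.** *This $s$ exists, and*

$$0\le\sigma-Ns\le2\sqrt2,\qquad Ns\ge\log N,\qquad \epsilon\le\epsilon_s,\qquad \sqrt{1-s}\,\epsilon_s\le C\epsilon.$$

*Proof.* If $s_*=1$, then $s=1$ and the claims are immediate. Otherwise $\sigma\ge\log(20N)>2\sqrt2+\log N$. Differentiating the arc mass gives

$$-\lambda'(t)=\frac1{2\pi}\int_t^1\frac{dy}{\sqrt{y(1+y)}\sqrt{(y-t)(1-y)}}\ge\frac1{2\sqrt2}.$$

This proves existence and the first two claims. The third holds because $b$ increases.

By (2), $b'$ increases. Also $(1/4)_j(3/4)_j/(j!)^2=1/(\pi\sqrt2j)+O(j^{-2})$, so $b'(t)\le\frac1{4\sqrt2}\log\frac1{1-t}+C$. Therefore

$$\log\frac{\epsilon_s}\epsilon=N\int_s^{s_*}b'\le\frac{2\sqrt2}{1-s}\int_s^1b'\le\frac12\log\frac1{1-s}+C.\qquad\blacksquare$$

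Cut $I$ and the two arcs into consecutive cells $K_1,\dots,K_N$, each of $\mu_s$-mass $1/N$. Let $\delta_j$ be the length of $K_j$, and let the node $\zeta_j$ be the point that bisects its mass. For $s=1$ these are the Chebyshev nodes. Define

$$\omega(z)=e^{-N\int\log|\zeta|\,d\mu_s}\prod_{j=1}^N(z-\zeta_j)=\sum_{i=0}^N\omega_iz^i,\qquad \ell_j(z)=\frac{\omega(z)}{\omega'(\zeta_j)(z-\zeta_j)}.$$

The expansion of $f$ is

$$Lf=\sum_{\zeta_j\in I}f(\zeta_j)\,\ell_j.$$

The nodes are symmetric under conjugation, so $Lf\in\mathcal P_N$. Dividing $\omega$ by $z-\zeta_j$ gives $Lf(v/V)=\sum_{m<N}\alpha_mv^m$ with

$$\alpha_m=V^{-m}\sum_{\zeta_j\in I}\frac{\varphi(V\zeta_j)}{\omega'(\zeta_j)}\sum_{i=m+1}^N\omega_i\,\zeta_j^{\,i-m-1}.\tag{4}$$

To obtain the remainder, put

$$S(z)=\sum_{\zeta_j\in I}\frac1{\omega'(\zeta_j)(z-\zeta_j)},\qquad \Lambda=\sum_{\zeta_j\notin I}\ell_j=1-\omega S.$$

By partial fractions, $L$ maps the kernel $1/(z-a)$ to $\omega(z)(S(z)-S(a))/(z-a)$. Superposition gives the exact error:

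$$f(z)=\int\frac{d\nu(a)}{z-a}\quad\Longrightarrow\quad f(z)-Lf(z)=f(z)\Lambda(z)+\omega(z)\int\frac{S(a)\,d\nu(a)}{z-a}.\tag{5}$$

The representation of $f$ need only converge at $z$ and at the real nodes. Formula (5) covers partial fraction series and Cauchy integrals. It also covers every Lipschitz $f$. Indeed, if $F$ is a compactly supported Lipschitz extension of $f$ to $\mathbb C$, the Cauchy–Pompeiu formula gives $d\nu=\pi^{-1}\bar\partial F(a)\,d^2a$, where $d^2a$ is area measure.

### B. Near-Optimality for Every Continuous Activation

Let $e_j(z)=\delta_j/(\delta_j+|z-\zeta_j|)$. Appendix B proves the following estimates, whose constants do not depend on $s$.

**Lemma 3.** *For a sufficiently small absolute $c_0$, the discs $D_j=\{|z-\zeta_j|\le c_0\delta_j\}$ are disjoint. Real cells have $\delta_j\le\pi/(Ns)$, and arc cells have $\delta_j\le Cs$. For all $z\in\mathbb C$,*

$$|\omega(z)|\asymp e^{NU(z)}\min\Big\{1,\min_j\frac{|z-\zeta_j|}{\delta_j}\Big\},\qquad \sum_je_j(z)\le C\log N.\tag{6}$$

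Letting $z\to\zeta_j$ gives $|\omega'(\zeta_j)|\asymp e^{NU(\zeta_j)}/\delta_j$. Consequently,

$$|\ell_j(z)|\le Ce_j(z)\,e^{N(U(z)-U(\zeta_j))}.\tag{7}$$

**Theorem 1.** *For every real continuous $f$ on $I$,*

$$\Delta(f,Lf)\le C\log N\cdot\mathcal E(f).$$

*Proof.* For any $q\in\mathcal P_N$, Lagrange's formula gives

$$Lf-q=\sum_{\zeta_j\in I}(f-q)(\zeta_j)\,\ell_j-\sum_{\zeta_j\notin I}q(\zeta_j)\,\ell_j.$$

For $x\in I$, the sum of $e_j(x)$ over arc nodes is at most $C\sqrt{1-s}\log N$. When $s\le1/2$, this follows from (6). When $s>1/2$, the arcs are at distance at least $1/2$ from $I$ and have total length at most $C\sqrt{1-s}$.

Hence (6), (7) and Lemma 1(a) give

$$\|Lf-q\|_I\le C\log N\,\big(\|f-q\|_I+\sqrt{1-s}\,\epsilon_s\|q\|_{\mathbb D}\big),$$

$$\|Lf-q\|_{\mathbb D}\le C\log N\,\big(\epsilon_s^{-1}\|f-q\|_I+\|q\|_{\mathbb D}\big).$$

Multiply the second inequality by $\epsilon$, apply Lemma 2 and the triangle inequality, and minimize over $q$. ∎

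Equivalently, suppose that some $q\in\mathcal P_N$ has error at most $E$ and size at most $B$, where $0<E/B\le1/(20N)$. Then (4), with $\epsilon=E/B$, has error at most $CE\log N$ and size at most $CB\log N$.

The order $\log N$ cannot be lowered for linear methods. At $\epsilon=0$, any linear method with such a guarantee is a projection onto $\mathcal P_N$. By the Kharshiladze–Lozinski theorem, every such projection has norm at least $c\log N$ [10, Ch. 6].

### C. Remainder and Growth Estimates

For specific activations we can remove the logarithm. Put $H=h_s(0.9)$. By (1), $b(s)-H\ge s/20$. Since $Ns\ge\log N$, we have $\epsilon_s\log N\le Ce^{-NH}$. Thus (6) and (7) give

$$\|\omega\|_I+\epsilon\|\omega\|_{\mathbb D}\le C,\qquad \|\Lambda\|_I+\epsilon\|1-\Lambda\|_{\mathbb D}\le Ce^{-NH}.\tag{8}$$

By (5), every compactly supported Lipschitz $F$ that is real on $I$ therefore satisfies

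$$\Delta(F,LF)\le Ce^{-NH}\sup|F|+C\sup_z\int\frac{|\bar\partial F(a)|\,|S(a)|}{|z-a|}\,d^2a.\tag{9}$$

**Lemma 4.** *For $z\notin I$,*

$$|S(z)|\le\frac C{1+|z|}\Big(1+\frac1{Ns\operatorname{dist}(z,I)}\Big)e^{-N\min\{U(z),H\}}.$$

*Proof.* Outside the open discs around the arc nodes, the identity $S=1/\omega-\Lambda/\omega$ and Lemma 3 give

$$|S(z)|\le|\omega(z)|^{-1}+C\epsilon_s\sum_je_j(z).$$

For $|z|\le4$, apply (6) and the bound $\delta_j\le\pi/(Ns)$ for real cells. For $|z|\ge4$, use also $\sum e_j\le C/|z|$ and

$$U(z)\ge\log(|z|-1)\ge b(s)+\log(|z|/4).$$

It remains to treat a disc $D_j$ around an arc node. By Lemma 1(d) and $\delta_j\le Cs$, we may take $c_0$ so small that $U\ge b(s)-s/20\ge H$ on $D_j$. Then $|S|\le Ce^{-NH}$ on its boundary. Since $S$ is holomorphic in $D_j$, the same bound holds inside. ∎

For lower bounds we use a Bernstein–Walsh inequality. Let $\Phi(z)=z-\sqrt{z^2-1}$ map the complement of $I$ into the unit disc. The Green function $g$ of that complement is given by

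$$e^{-g(z,a)}=\left|\frac{\Phi(z)-\Phi(a)}{1-\overline{\Phi(a)}\Phi(z)}\right|.$$

**Lemma 5.** *Let $Q$ be rational and $O(|z|^N)$ at infinity. Suppose that its finite poles are simple and form a set $P\subset\{|z|<1\}\setminus I$. If $|Q|\le M$ on $I$ and $\epsilon|Q|\le M$ on the unit circle, then*

$$|Q(z)|\le M\exp\Big(NU_{s_*}(z)+\sum_{a\in P}g(z,a)\Big).$$

*Proof.* The function $\log|Q|-NU_{s_*}-\sum_a g(\cdot,a)$ is subharmonic off $P\cup\operatorname{supp}\mu_{s_*}$. It is bounded above near $P$ and infinity, and it is at most $\log M$ on $I$. If $s_*<1$, the same bound holds on the arcs, where $NU_{s_*}=\log(1/\epsilon)$. Apply the maximum principle. ∎

### D. The Sharp Limit of Integration

A Fourier integral cut off at frequency $\rho/V$ is an entire function of type at most $\rho$ in $x=v/V$. The next theorem determines how large $\rho$ may be.

**Theorem 2.** *(a) Let $0<\eta\le3/4$, $\sigma\eta^{3/2}\ge5$ and $0\le\rho\le(1-\eta)\sigma$. Let $f$ be real entire, with $|f(x+iy)|\le Me^{\rho|y|}$ for $|x|\le5$ and $|y|\le1$. Then*

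$$\Delta(f,Lf)\le CM\log\sigma\cdot\exp\big(-\tfrac23\sigma\eta^{3/2}\big).$$

*(b) Fix $\eta>0$. If $\sigma\to\infty$ and $\rho\ge(1+\eta)\sigma$, then $\mathcal E(\cos\rho x)\to1$, which is the total error of the zero polynomial.*

*Proof.* (a) Put $Y=\sqrt\eta$. By Lemma 2, $2/(Ns)\le Y\le0.9$. Let $F=f\chi$, where $\chi(x+iy)=\chi_1(x)\chi_2(y)$ is a product of piecewise linear cutoffs. The first falls from 1 to 0 on $4\le|x|\le5$, and the second on $Y-1/(Ns)\le|y|\le Y$.

On the support of $\bar\partial\chi$, Lemmas 1(b) and 4 give $|S|\le Ce^{-Nh_s(Y)}$. Also $\int|\bar\partial\chi(a)|\,|z-a|^{-1}d^2a\le C\log\sigma$ for every $z$. Hence (9) yields

$$\Delta(f,Lf)\le CM\log\sigma\cdot e^{\rho Y-Nh_s(Y)}.$$

By (1) and Lemma 2, $Nh_s(Y)\ge\sigma(Y-Y^3/3)-3$. The claim follows.

(b) Suppose that $\Delta(\cos\rho x,q)\le1-\kappa$ along a sequence, with $\kappa>0$ fixed. Lemma 5 gives $|q|\le2e^{NU_{s_*}}$. By Lemma 1(c) and $T_{s_*}'(0)=1$, a subsequence of $q(w/\rho)$ converges locally uniformly to a real entire function $A$ with

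$$|A(w)|\le2e^{|\operatorname{Im}w|/(1+\eta)},\qquad |A-\cos|\le1-\kappa\ \text{ on }\mathbb R.$$

Thus $A(0)\ne0$, and $A$ vanishes in every interval $(j\pi,(j+1)\pi)$. Jensen's formula on $|w|=r$ gives $2r/\pi-O(\log r)\le2r/(\pi(1+\eta))$, which fails for large $r$. ∎

### E. Hyperbolic Tangent Expansion

Let $f(z)=\tanh(Vz)$ and $y=\pi/(2V)$. The poles form the set $P_0=\{i(2l+1)y:l\in\mathbb Z\}$, and $f(z)=V^{-1}\sum_{a\in P_0}(z-a)^{-1}$, summed symmetrically. Formula (5) becomes

$$f(z)-Lf(z)=f(z)\Lambda(z)+\frac{\omega(z)}V\sum_{a\in P_0}\frac{S(a)}{z-a}.\tag{10}$$

**Theorem 3.** *For all $V\ge2$, with absolute implied constants,*

$$\mathcal E(\tanh Vx)\asymp\exp\Big(-Nh_{s_*}\Big(\frac\pi{2V}\Big)\Big).$$

*The expansion $Lf$ attains this order when $V\le Ns$. The zero polynomial attains it when $V>Ns$.*

*Proof.* Since $y\le\pi/4<1$, the derivative $\partial_sh_s(y)$ is bounded by an absolute constant. So $Nh_{s_*}(y)=Nh_s(y)+O(1)$, and we may work with either parameter.

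*Upper bound.* If $V>Ns$, then $Nh_s(y)\le\pi/2$, and the zero polynomial suffices. Let $V\le Ns$, so that $Nsy\ge1$. Define

$$f_0=f,\qquad f_1=f-r,\qquad r(z)=\frac1V\Big(\frac1{z-iy}+\frac1{z+iy}\Big).$$

Put $P_1=P_0\setminus\{\pm iy\}$, $Y_0=y$ and $Y_1=1.1y<0.865$. We prove, for $n=0,1$, that

$$\Delta(f_n,Lf_n)\le CE_n,\qquad E_n=e^{-Nh_s(Y_n)}.\tag{11}$$

Identity (10) holds for $f_n$ with pole set $P_n$. We first note that

$$\frac1V\sum_{a\in P_n}\frac{|S(a)|}{|a|}\le CE_n.\tag{12}$$

Indeed, by Lemma 4 and (1), the poles with $|a|\le0.9$ contribute at most a geometric series with first term $CE_n$ and ratio $e^{-Nsy}\le e^{-1}$. The others contribute at most $Ce^{-NH}V^{-1}\sum_{|a|>0.9}|a|^{-2}\le Ce^{-NH}$.

Consider $I$, the two lines $\operatorname{Im}z=\pm Y_1$, and the part of the unit circle between these lines. On these sets $|z-a|\ge|a|/10$ for every $a\in P_0$. In particular, $|f_n|\le C$ there.

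Now (8), (10) and (12) give $|f_n-Lf_n|\le CE_n$ on $I$, and $\epsilon|Lf_n|\le CE_n$ on that part of the circle. On the two lines, Lemma 4 and (12) give

$$\left|\frac{Lf_n(z)}{\omega(z)}\right|=\left|f_n(z)S(z)-\frac1V\sum_{a\in P_n}\frac{S(a)}{z-a}\right|\le CE_n.$$

The rational function $Lf_n/\omega$ has only real poles and vanishes at infinity. The bound therefore persists for $|\operatorname{Im}z|\ge Y_1$. Multiplying by $\epsilon|\omega|\le C$ handles the rest of the circle and proves (11).

*Lower bound.* For $q\in\mathcal P_N$, apply Lemma 5 to $Q=r+Lf_1-q$. By (11), and because $|r|\le C$ on the unit circle, we may take $M=\Delta(f,q)+CE_1$. The residue of $Q$ at $iy$ is $1/V$, while

$$\lim_{z\to iy}|z-iy|\,e^{g(z,iy)+g(z,-iy)}=2y(1+y^2).$$

Hence $\Delta(f,q)+CE_1\ge cE_0$. Since $E_1/E_0\le e^{-Nsy/20}$, the lower bound follows when $V\le c_1Ns$, for a small absolute $c_1$.

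For $V>c_1Ns$, it suffices to show that $\mathcal E(f)\ge c$. Rescaling the argument of a polynomial shows that $\mathcal E(\tanh Vx)$ is nondecreasing in $V$. If $c_1Ns\ge2$, use the bound just proved at $V=c_1Ns$. Otherwise $N\le e^{2/c_1}$, and tanh has positive distance on $[-2,2]$ from the polynomials of that bounded degree. ∎

### F. ReLU and Other Activations with Corners

Fix $A$ with $\gamma(A)<\infty$. The Phragmén–Lindelöf principle, applied to $(A(w)-A(0))/w$, gives

$$|A(w)|\le C_A(1+|w|)e^{|\operatorname{Im}w|}.\tag{13}$$

For $f(x)=\operatorname{relu}(Vx)$ and large $\sigma$, we expand the band-limited function

$$F(x)=\frac V2\Big(x+\frac{A(\rho x)}\rho\Big),\qquad \rho=(1-\eta)\sigma,\qquad \eta=\Big(\frac{3\log\sigma}\sigma\Big)^{2/3}.$$

The coefficients are given by (4), with $F(\zeta_j)$ in place of $\varphi(V\zeta_j)$. By (5), the exact error is

$$f(x)-LF(x)=\frac V{2\rho}\big(|\rho x|-A(\rho x)\big)+F(x)\Lambda(x)+\frac{\omega(x)}{2\pi i}\oint_{|a|=2}\frac{F(a)S(a)}{a-x}\,da.\tag{14}$$

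Theorem 2(a) gives

$$\Delta(f,LF)\le\frac{\gamma(A)V}{2(1-\eta)\sigma}+C_AV\,\frac{\log\sigma}{\sigma^2}.\tag{15}$$

Closed-form choices of $A$ are classical. With $p_l=(l+\frac12)\pi$, Bernstein's family is

$$A(w)=w-\cos w\left[2w\sum_{l\ge0}\frac{(-1)^l}{w+p_l}-a_0-\sum_{l=0}^{d-1}\frac{a_{l+1}}{w^2-p_l^2}\right].$$

The infinite series is a difference of digamma values. The infimum of $\gamma$ over this family is $\beta$, and Bernstein obtained $\gamma<0.286$ from it [6], [8]. The finitely many constants $a_l$ do not depend on $N$, $\epsilon$ or $V$.

The next theorem shows that the resulting constant is optimal, and extends it to corners anywhere in the domain.

**Theorem 4.** *Fix a real continuous $f$ on $I$. Suppose that $f$ is $C^1$ on each of the closed intervals into which $x_1,\dots,x_r\in(-1,1)$ divide $I$. Let $J_i$ be the jump of $f'$ at $x_i$. Then, as $\sigma\to\infty$,*

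$$\mathcal E(f)=\frac\beta{2\sigma}\max_i|J_i|\sqrt{(1-x_i^2)W_{s_*}(x_i)}+o(1/\sigma).\tag{16}$$

*In particular, $\mathcal E(\operatorname{relu}Vx)\sim\beta V/(2\sigma)$.*

*Proof.* The square root in (16) equals $1/T_{s_*}'(x_i)$. By Lemmas 1(c) and 2, we may interchange $s$ with $s_*$ and $Ns$ with $\sigma$. Constants in this proof may depend on the fixed data.

*Upper bound.* Fix $A$ with $\gamma(A)<\infty$ and $\eta\in(0,1)$, and put $\rho=(1-\eta)Ns$. Choose disjoint closed discs around the $x_i$, inside the open unit disc, on which $|\operatorname{Im}T_s|\le0.4$ for all $s\in[0,1]$. Then $U\le H$ on these discs.

In the $i$th disc take a smooth, compactly supported $\chi_i$ with the following properties. On the real axis it takes values in $[0,1]$ and equals 1 near $x_i$, and everywhere $|\bar\partial\chi_i(x+iy)|\le Cy^2$. For real cutoffs $\chi,\tilde\chi$, the function $(\chi(x)+iy\chi'(x)-\frac12y^2\chi''(x))\tilde\chi(y)$ will do. Set

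$$t_i=T_s-T_s(x_i),\qquad \kappa_i=\frac{J_i}{2T_s'(x_i)},\qquad F=\sum_i\kappa_i\chi_i\frac{A(\rho t_i)}\rho.$$

On the discs, (13) and Lemma 1(c) give $|A(\rho t_i)|/\rho\le Ce^{(1-\eta)NU}$. Since $U(x+iy)\ge s|y|/2$ there, Lemma 4 yields

$$|\bar\partial F|\,|S|\le Cy^2\Big(1+\frac1{Ns|y|}\Big)e^{-\eta Ns|y|/2}\le C\sigma^{-2}.$$

Also $e^{-NH}\sup|F|\le Ce^{-\eta NH}$. By (9), $\Delta(F,LF)=O(\sigma^{-2})$.

The function $f_0=f-\sum_i\kappa_i\chi_i|t_i|$ is $C^1$ on $I$, because the jumps cancel. As $s$ varies, $f_0$ and $f_0'$ remain bounded and equicontinuous. Extend $f_0$ to $\mathbb R$ with these properties.

Take a real even Schwartz kernel of integral 1 with spectrum in $[-1,1]$, dilate it to bandwidth $\sigma/2$, and convolve it with $f_0$. The result $F_0$ satisfies $\|f_0-F_0\|_I=o(1/\sigma)$ and $|F_0(z)|\le Ce^{\sigma|\operatorname{Im}z|/2}$. By Theorem 2(a), $\Delta(F_0,LF_0)=o(1/\sigma)$.

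The $\chi_i$ have disjoint supports, so

$$\Delta\big(f,L(F+F_0)\big)\le\frac{\gamma(A)}\rho\max_i|\kappa_i|+o(1/\sigma).$$

Since $\eta$ and $\gamma(A)-\beta$ can be arbitrarily small, the upper bound follows.

*Lower bound.* It suffices to consider a sequence along which $s_*\to s_0\in[0,1]$ and $\sigma\mathcal E(f)\to E<\infty$. Let $q$ be a minimizer. Fix $i$, and put

$$a=x_i-\mathrm i/\sigma,\qquad Q(z)=\frac{q(z)-f(x_i)}{z-a},$$

where $\mathrm i$ is the imaginary unit. Since $f$ is Lipschitz, $|Q|\le C$ on $I$. Also $\epsilon|Q|\le C$ on the unit circle.

The point $\Phi(a)$ stays a fixed distance from the image under $\Phi$ of the upper half-plane. Hence $g(z,a)\le C$ on that half-plane. Lemma 5 and conjugation symmetry give, for all $z$,

$$|q(z)-f(x_i)|\le C\big(|z-x_i|+1/\sigma\big)e^{NU_{s_*}(z)}.$$

By Lemma 1(c), a subsequence of $\sigma\,(q(x_i+w/\sigma)-f(x_i))$ converges locally uniformly to a real entire function of exponential type at most $\tau=T_{s_0}'(x_i)$. On $\mathbb R$, this limit is within $E$ of $mw+\frac12J_i|w|$, where $m$ is the mean of the one-sided slopes at $x_i$. Subtracting $mw$ and rescaling, the definition of $\beta$ gives $E\ge\beta|J_i|/(2\tau)$. ∎

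### G. Full Layer Expansion

The multinomial substitution of [1] applies unchanged. Consider a layer $\sum_nc_n\varphi(b_n+w_n\cdot x)$ with inputs in $[-1,1]$ and $|b_n|+\|w_n\|_1\le V$. Replace $\varphi(v)$ by $p(v/V)$, where $p$ is any expansion above.

The output changes by at most $\|c\|_1\|f-p\|_I$. The absolute values of the multivariate coefficients sum to at most $\sqrt N\|c\|_1\|p\|_{\mathbb D}$, because that sum is submultiplicative. Both guarantees therefore yield bounds for the layer, although we do not claim multivariate optimality.

## IV. Expansion Results

Formula (4) gives the coefficients in monomial form for any $V$, and it uses no derivatives. Formulas (5), (10) and (14) give exact errors. One operator serves every activation.

There is one cost in explicitness relative to [1]. The nodes are quantiles of the densities (3), so they are found by solving monotone scalar equations. This is done once for each pair $(N,\epsilon)$, independently of $\varphi$ and $V$.

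The numbers below are evaluations of the formulas, not experimental measurements.

**ReLU.** Let $\kappa\sim N/e$ be AMITE's cutoff in the variable $x$. Its even coefficients have moduli $V\kappa^{2m-1}/(\pi(2m)!\,|2m-1|)$. Its error at the origin is therefore $V/(\pi\kappa)$, and its size is $B=Ve^{N/e+o(N)}$.

Take $\epsilon=V/B$. By (2), $s_*\to0.4617\ldots$. Since the total error in (15) is $O(V/N)$, our polynomial has size $O(B/N)$. Table I gives the comparison.

**Table I. Asymptotic ReLU error with $N$ terms**

| Method | Size | Error $\times\,N/V$ |
|---|---|---|
| AMITE [1] | $B$ | at least $e/\pi\approx0.865$ |
| This paper, with $\gamma(A)<0.286$ | at most $B$ | below $0.310$ |
| This paper, as $\gamma(A)\to\beta$ | at most $B$ | $\approx0.303$ |

No polynomial of size at most $B$ improves on the last row. To see this, apply Theorem 4 with $\epsilon=V/(N^2B)$. The limit of $s_*$ is unchanged, and the size penalty is at most $V/N^2$.

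**Hyperbolic tangent.** The oscillating remainder in [1] decays like $\exp(-N\pi/(2eV)+o(N))$. For the domain $V=20$ used there, the exponent is about $0.0289N$. With $\epsilon=e^{-N/e}$, Theorem 3 and (1) give an exponent of at least $0.036N$.

**Cutoff.** For degree 51 and $\epsilon=2^{-53}$, (2) gives $\sigma\approx44.0$. AMITE's cutoff at this degree is $(53!)^{1/53}\approx20.6$.

## V. Case Study: Single-Input ReLU Networks

A ReLU network with one input and one output is piecewise linear, whatever its depth. If it is not affine on $I$, Theorem 4 gives the leading term of the optimal total error for the whole network. That term is a maximum over corners, whereas bounding one neuron at a time produces a sum.

The two extreme regimes weight the corners differently. For $\epsilon=0$,

$$\mathcal E(f)\sim\frac\beta{2N}\max_i|J_i|\sqrt{1-x_i^2}.$$

If instead $\log(20N)\le\log(1/\epsilon)=o(N)$, then $s_*\to0$ and

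$$\mathcal E(f)\sim\frac{\pi\beta}{8\log(1/\epsilon)}\max_i|J_i|(1-x_i^2).$$

For example, take $f(x)=\operatorname{relu}(x)+2\operatorname{relu}(x-0.8)$. Its corners have weights $1$ and $1.2$ in the first regime, and $1$ and $0.72$ in the second. The neuron that limits the accuracy thus depends on whether degree or precision is the scarcer resource.

## VI. Related Work

The requirement of explicit coefficients and remainders, and the plan of replacing a transform kernel by a polynomial, come from [1]. Error bounds with a coefficient penalty are central to frame approximation [3], [4] and to the analysis of monomial interpolation [2]. Approximation with restricted coefficients is an older subject [11]. Coefficient size also controls sample complexity in kernel methods for sigmoidal activations [12].

The closest potential-theoretic work is that of Prokhorov, Saff and Yattselev [5]. They study $N$th-root asymptotics for ratios of polynomial norms on general sets. Our geometry is special, but the estimates for $\omega$ lose only an absolute constant, and this makes Theorems 1 and 3 possible. Equation (17) below was suggested by Grünbaum's tridiagonal matrix commuting with the Hilbert matrix [13], although the proof does not use it. Discretizing a potential into cells of equal mass is a standard technique [14], as is the use of almost analytic extensions [15].

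At $\epsilon=0$, Theorem 1 is the usual bound for Chebyshev interpolation, and Theorem 4 goes back to Bernstein [6] and Nikol'skii [7]. Rescaling polynomials to entire functions is also Bernstein's idea; see [9]. The role of the local equilibrium density parallels the Vasiliev–Totik theorem for general compact sets [16]. Colbrook and Drysdale [17] recently obtained Bernstein limits under a different constraint, convexity.

## VII. Conclusion

An expansion can have explicit coefficients and remainders while being nearly optimal in error and coefficient size. For $\epsilon\le1/(20N)$, the expansion (4) loses at most a factor $C\log N$ on any continuous activation. For tanh with $2\le V\le Ns$, it loses only a constant factor. For piecewise $C^1$ activations with corners, applying it after a smoothing step approaches the exact optimal constant. We have not computed the absolute constants, so a numerical certificate for a particular network should be based on the exact remainder formulas.

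## Appendix A: Proof of Lemma 1 and Equation (2)

For $s=1$, $\mu_s$ is the arcsine measure, $T_s=\arcsin$, and $U_s=-\log|\Phi|$. The lemma is then elementary. Let $0<s<1$, and drop the subscript $s$.

**The Cauchy transform.** The polynomial $(1-z^2)^2+4s^2z^2$ has simple zeros at the four endpoints of $\Gamma$. Its square root $R$, with $R(0)=1$, is holomorphic off $\Gamma$. It is even, is positive on $\mathbb R$, and satisfies $R(z)=z^2R(1/z)$.

The function $W=(1-z^2+R)/2$ tends to $s^2$ at infinity and obeys $W(1-W)=z^2(W-s^2)$. A value $W\le0$ would force $z$ to be real, but $W>0$ on $\mathbb R$. So $W$ and its boundary values omit $(-\infty,0]$.

It follows that

$$G(z)=\frac s{\sqrt{W(z)}\sqrt{z^2-1}}$$

is odd and holomorphic off $I\cup\Gamma$, with $G(z)\sim1/z$ at infinity. For $k=zG$, direct calculation gives

$$1-2k^2=\frac R{1-z^2},\qquad k^2(1-k^2)=-\frac{s^2z^2}{(1-z^2)^2}.\tag{17}$$

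On $(-1,1)$, the upper and lower boundary values of $G$ are $\mp isT'(x)$. For $y>0$ with $y\ne1$, $W(iy)$ is positive, so $k(iy)>0$. The quantity $R(iy)/(1+y^2)$ is positive for $y<1$ and negative for $y>1$.

On the unit circle,

$$(1-2k^2)^2=1-s^2/\sin^2t.\tag{18}$$

By continuity from $z=i$, the outer and inner boundary values of $k$ on the upper arc are $\sqrt{(1\pm r)/2}$, where $r=\sqrt{1-s^2/\sin^2t}$. Their difference is $\sqrt{1-s/\sin t}$.

These are the jumps of the Cauchy transform of (3). Since $G$ is bounded near $\Gamma$ and has only inverse square root singularities at $\pm1$, Cauchy's formula gives $G(z)=\int(z-\zeta)^{-1}d\mu(\zeta)$. Thus $\mu$ has mass 1 and $U_x-iU_y=G$. The densities lie in $L^{3/2}$, so $U$ is continuous. It is symmetric in both axes, and $U(0)=0$.

**Part (b).** Put $z=iy$ with $y=\tan\theta<1$. By (17), $k=\sin\psi$, where $\sin2\psi=s\sin2\theta$ and $0\le\psi<\pi/4$. Hence $dU=k\,dy/y=s\,d\theta/\cos\psi$, which gives $U(iy)=h_s(y)$. Since $k(iy)>0$, $U(iy)$ increases for all $y>0$.

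It remains to show that $U_x>0$ in the open first quadrant off $\Gamma$. Suppose that $\operatorname{Re}G(z)=0$ there. Then $G(z)^2=-X$ with $X>0$, and (17) shows that $w=z^2$ solves

$$X(1+Xw)(1-w)^2=s^2.$$

The cubic on the left vanishes at $-1/X$ and at $1$. Its maximum between these points is $4(1+X)^3/(27X)\ge1$. So the equation has three real roots, whereas $z^2$ is not real.

Thus $\operatorname{Re}G$ has no zero on this connected set. It is positive there because $G\sim1/z$.

**Part (a).** On $I$ the boundary values of $G$ are imaginary, so $U=0$. On the circle, $\partial_tU(e^{it})=-\operatorname{Im}k$. This vanishes on $\Gamma$, so $U=U(i)=b(s)$ there.

For $0<t<\arcsin s$, (18) shows that $k$ is not real. Hence $U(e^{it})$ moves monotonically from $0$ to $b(s)$. Symmetry and the maximum principle give $U\le b(s)$ on $\mathbb D$.

**Parts (c) and (d).** The radicands defining $T_s$ do not vanish for $|z|<1$ and $s\in[0,1]$. This gives holomorphy and joint continuity. In the upper half-disc $G=-isT'$, so $U=s\operatorname{Im}T$. Symmetry and $U\ge0$ give (c).

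Within distance $s/2$ of $\Gamma$, we have $\frac12\le|z|\le\frac32$ and $|1-z^2|\ge s/2$. So (17) bounds $k$, and hence $G$, by an absolute constant. This proves (d).

**Equation (2).** Insert the identity $\sec(\frac12\arcsin t)={}_2F_1(\frac14,\frac34;\frac32;t^2)$ into $h_s(1)$. Integrate termwise, using $\int_0^{\pi/4}\sin^{2j}2\theta\,d\theta=\frac\pi4(1/2)_j/j!$ and $(1/2)_j/(3/2)_j=1/(2j+1)$. ∎

## Appendix B: Proof of Lemma 3

On each component of the support, let $w$ be the arclength density of $N\mu_s$. Let $u$ be the distance along the component to its nearer endpoint, and $M$ the $N\mu_s$-mass between that endpoint and the current point. A subscript $j$ denotes the value at $\zeta_j$. We repeatedly use $Ns\ge\log N\ge\log2$.

**Step 1: the densities.** On $I$, $W_s\asymp u+s$. On an arc, of half-length $\theta=\arccos s$,

$$|\sin t|-s=2\sin(\theta-u/2)\sin(u/2)\asymp\theta u,\qquad |\sin t|\asymp u+s.$$

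Therefore

$$w\asymp\frac{Ns}{\sqrt{u(u+s)}}\ \text{ on }I,\qquad w\asymp N\sqrt{\frac{\theta u}{u+s}}\ \text{ on the arcs}.\tag{19}$$

Integration gives $M\asymp Ns\operatorname{arsinh}\sqrt{u/s}$ on $I$, and

$$uw\asymp\min\{M,Ns\}\ \text{ on }I,\qquad uw\asymp M\ \text{ on the arcs}.\tag{20}$$

We also have $|w'|\le Cw/u$. On $I$, this follows from $|W_s'|\le3$ and $W_s\ge u$. On an arc, it follows from

$$\Big|\frac{w'}w\Big|=\frac{s|\cos t|}{2|\sin t|(|\sin t|-s)},\qquad |\sin t|-s\ge u|\cos t|.$$

**Step 2: the cells.** Let $K_j'=K_j\cap\{M\ge1/4\}$. This equals $K_j$ unless the cell contains an endpoint of its component. By (20), $w\ge c/u$ on $K_j'$. Its mass is at most 1, so $u\asymp u_j$ there, and then $w\asymp w_j$ by (19).

The set $K_j'$ has mass between $1/4$ and $1/2$ on each side of $\zeta_j$. Each side therefore has length comparable to $1/w_j$. In an end cell, each omitted piece has length at most $u_j$, and $u_j\asymp1/w_j$ by (20). Thus

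$$\delta_j\asymp1/w_j,\qquad \delta_j\le Cu_j,$$

with $\delta_j\asymp u_j$ for end cells.

The node $\zeta_j$ is at distance at least $c\delta_j$ from the ends of its cell, and at least $cu_j$ from the other components. Hence the discs $D_j$ are disjoint for small $c_0$.

On $I$, $W_s\le1$, so $w\ge Ns/\pi$ and $\delta_j\le\pi/(Ns)$. For arc cells, the bound $\delta_j\le Cs$ is immediate if $s\ge1/2$ or $u_j\le s$. In the remaining case $w_j\ge cN$, so $\delta_j\le C/N\le Cs$.

On $K_j'$ we have $w\le C/\delta_j$. On an omitted piece, (19) gives $w\le C(u\delta_j)^{-1/2}$. For $I$, this uses $u_j\le Cs$, which follows from $M_j=1/2$. Rescaling the cell and applying Hölder's inequality gives, for every $z$,

$$\int_{K_j}\log^+\frac{\delta_j}{|z-\zeta|}\,N\,d\mu_s(\zeta)\le C.\tag{21}$$

**Step 3: three sums.** The number of real cells is at most $CNs\log(2/s)\le C(Ns)^2$. On each component, the $M_j$ are positive half-integers, each occurring at most twice. By (20),

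$$\sum_j(\delta_j/u_j)^2\le C\sum_j(u_jw_j)^{-2}\le C.\tag{22}$$

Next we show that

$$\sum_je_j(z)^2\le C.\tag{23}$$

The terms with $|z-\zeta_j|\ge u_j/4$ are controlled by (22). Any two remaining nodes on one component satisfy $|u_i-u_j|\le\frac\pi8(u_i+u_j)$. Their values of $u$, and hence their cell lengths, are comparable. These nodes lie on a segment or circular arc and are separated by a constant multiple of that common length. They therefore contribute at most $C\sum_{l\ge1}l^{-2}$.

Finally, (19) gives $w\le CNu^{-1/2}$, so $\delta_j\ge cN^{-2}$. It follows that

$$\sum_je_j(z)\le C\int_{I\cup\Gamma_s}\frac{|d\zeta|}{N^{-2}+|z-\zeta|}\le C\log N.$$

**Step 4: the product.** We have

$$\log|\omega(z)|-NU(z)=\sum_j\Theta_j,\qquad \Theta_j=\int_{K_j}\log\frac{|z-\zeta_j|}{|z-\zeta|}\,N\,d\mu_s(\zeta).$$

If $|z-\zeta_j|\le2\delta_j$, then (21) gives $\Theta_j=\log(|z-\zeta_j|/\delta_j)+O(1)$. By (23), there are boundedly many such indices. Since the discs $D_j$ are disjoint, at most one of these ratios is below $c_0$. These terms therefore sum to

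$$\log\min\Big\{1,\min_j\frac{|z-\zeta_j|}{\delta_j}\Big\}+O(1).$$

For every other index, Taylor's formula gives

$$\Theta_j=\operatorname{Re}\frac{m_j}{z-\zeta_j}+O(e_j^2),\qquad m_j=\int_{K_j}(\zeta-\zeta_j)\,N\,d\mu_s(\zeta).$$

We claim that $|m_j|\le C\delta_j^2/u_j$. For end cells this holds because $u_j\asymp\delta_j$.

On any other cell, $w=w_j(1+O(\delta_j/u_j))$ and $w\asymp w_j$. The point at signed mass $\tau\in[-\frac12,\frac12]$ from $\zeta_j$ therefore has signed arclength $\tau/w_j+O(\delta_j^2/u_j)$. The linear term integrates to zero, and curvature adds only $O(\delta_j^2)$. This proves the claim.

The remaining $\Theta_j$ thus have total modulus at most $C\sum_j(e_j\delta_j/u_j+e_j^2)$. This is bounded by (22), (23) and the Cauchy–Schwarz inequality, which proves (6). ∎
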